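# CONVERGENCE RATES OF NEAREST NEIGHBOR DENSITY ESTIMATION WITH THE BEST $k$ AT EVERY POINT

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\hat f_{n,k}$ be the nearest neighbor estimate of a density $f$ on $R^d$. The error that remains when $k$ is chosen at each point, with full knowledge of the sample and of $f$, is $e_n(x)=\min_k|\hat f_{n,k}(x)-f(x)|$. We prove that every density, with no regularity assumption, satisfies

$$\limsup_{n\to\infty}\Big(\frac n{\log n}\Big)^{2/(d+4)}\operatorname*{ess\,sup}_x e_n(x)\ge c_d\|f\|_\infty\quad a.s.,$$

where $c_d>0$ depends only on $d$. This order is attained when $f$ has a bounded Lipschitz gradient. At a fixed point, under local smoothness and a sign condition on the bias, we find the exact order of every moment of $e_n(x)$. For example, let $d=1$ and let $x$ be a global maximum of a $C^2$ density with $f''(x)<0$. Then $e_n(x)=O_P(n^{-6/5})$, while its mean has order $n^{-2/3}$ and its root mean square has order $n^{-8/15}$.

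## §1. Introduction

Let $X_1,X_2,\dots$ be independent points of $R^d$ with law $\mu$ and density $f$, and let $\mu_n$ be the empirical measure of the first $n$. Write $B(x,r)$ for the closed ball, $V_r$ for its volume, and $A_rg(x)$ for the mean of a function $g$ over it. The estimate of Loftsgaarden and Quesenberry [1] is

$$\hat f_{n,k}(x)=k/(nV_{a_{n,k}(x)}),\qquad 1\le k\le n,$$

where $a_{n,k}(x)$ is the $k$th smallest of the distances $|X_i-x|$, $i\le n$. The earlier results closest to ours are the following.

1) For $d=1$, Yang and Zhao [2], continuing the work of Chen [3], obtained the pointwise strong rate $(\log n/n)^{\lambda/(1+2\lambda)}$ and the uniform strong rate $(\log n/n)^{\lambda/(1+3\lambda)}$ under smoothness of order $\lambda\le2$. They also constructed a $C^\infty$ density for which no choice of $k$ gives a uniform error $o(n^{-2/7})$ a.s. Here $k$ is nonrandom and is the same for all $x$.

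2) Zhao and Lai [4] gave uniform bounds in $R^d$, again with a single $k$, and a minimax lower bound of order $n^{-2/(d+4)}$ over a class of smooth densities.

3) For kernel estimates on the line with a single nonrandom bandwidth, Devroye and Penrod [5] proved an $L_1$ lower bound of order $n^{-2/5}$ that holds for every density. Bandwidths depending on $x$ are studied in [6]. If they may also depend on $f$, they can cancel the bias [7], and no data-based rule can match them in $L_1$ for all densities [8].

The negative results in [2] suggest a question. What remains impossible if *every* choice of $k$ is allowed, including choices that depend on $x$, on the sample and on $f$? The quantity to study is

$$e_n(x)=\min_{1\le k\le n}|\hat f_{n,k}(x)-f(x)|.$$

Minimax bounds do not apply to it, because the minimizing $k$ uses $f$. Bias and variance calculations do not apply either, because this $k$ can play the noise against the bias.

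We begin with a fixed point. Let $\bar f(r)$ be the mean of $f$ over the sphere of radius $r$ about $x$. For some $\lambda\in(0,2]$ we assume

$$f(x)>0,\qquad |\bar f(r)-f(x)|\le Cr^\lambda\quad\text{for small }r. \tag{1}$$

When $d=1$, the inequality follows from the $\lambda$-condition at $x$ used in [2]. For lower bounds we also assume

$$A_rf(x)\le f(x)-c\min(r,1)^\lambda\quad\text{for all }r>0. \tag{2}$$

Both conditions hold with $\lambda=2$ at a global maximum of a $C^2$ density where $\Delta f(x)<0$.

**Theorem 1.** *Assume (1), and put $K=n^{2\lambda/(d+2\lambda)}$. There is a constant $C$ such that, for large $n$,*

$$P\{e_n(x)>uK^{-3/2}f(x)\}\le Cu^{-1/3},\qquad 1\le u\le K. \tag{3}$$

*For each $p>0$ and large $n$,*

$$Ee_n(x)^p\le C_p\begin{cases}K^{-3p/2},&p<1/3,\\ K^{-1/2}\log K,&p=1/3,\\ K^{-p/2-1/3},&p>1/3.\end{cases} \tag{4}$$

*If (2) also holds, then (3) and (4) can be reversed, with other positive constants.*

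The usual pointwise rate is $K^{-1/2}$, so the best $k$ typically achieves its cube. The next theorem shows that this gain cannot be made uniform, whatever the density. Put

$$f_n^*(x)=\max_k\hat f_{n,k}(x)=\sup_{r>0}\frac{\mu_n(B(x,r))}{V_r},\qquad S_n=\operatorname*{ess\,sup}_x\,(f(x)-f_n^*(x)).$$

Clearly $S_n\le\operatorname{ess\,sup}_xe_n(x)$.

**Theorem 2.** *There is a constant $c_d>0$, depending only on $d$, such that for every probability density $f$ on $R^d$,*

$$\limsup_{n\to\infty}(n/\log n)^{2/(d+4)}S_n\ge c_d\|f\|_\infty\quad a.s. \tag{5}$$

**Theorem 3.** *If $f$ has a bounded Lipschitz gradient, then (5) holds with $\liminf$ in place of $\limsup$, and*

$$\sup_xe_n(x)=O\big((\log n/n)^{2/(d+4)}\big)\quad a.s. \tag{6}$$

Thus, for infinitely many $n$, there are points at which all $n$ estimates are too low at once. A kernel estimate whose kernel is a radially nonincreasing density is a mixture of the ratios $\mu_n(B(x,r))/V_r$, so it never exceeds $f_n^*(x)$. Theorem 2 therefore covers these estimates too, even if the kernel and the bandwidth are chosen at each point from the sample and from $f$.

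The bound (6) is the familiar rate of a fixed window, and we include it to show that the order in (5) is sharp. We do not determine the best $c_d$, or whether $\liminf$ can be used in (5) for every density.

Two tools are adapted from other subjects. Lemma 3 is a second moment argument like that used for points of increase of random walks [9]. The proof of Theorem 2 touches the graph of $f$ from above by a family of surfaces, as in the Alexandrov–Bakelman–Pucci method [10].

## §2. Convergence Rate of $e_n(x)$

The point $x$ is fixed throughout this section. Positive constants $c,C$ may depend on $f,x,\lambda,p$, but not on $n$ or $u$.

**Lemma 1.** *Let $N$ be a Poisson process of rate one, and let $\ell$ be absolutely continuous with $\ell(0)=0$ and $|\ell'-1|\le\eta$. Put $Y_t=y+\ell(t)-N_t$. Let $\tau$ be the first time that $Y<0$ if $y\ge0$, and the first time that $Y\ge0$ if $y<0$. Then, with an absolute constant $C$,*

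$$P(\tau>T)\le C(1+|y|)(\eta+T^{-1/2}),\qquad T>0.$$

*Proof.* Put $\theta=6(\eta+T^{-1/2})$. We may assume $\theta\le1$. Let $Z=\varepsilon Y$, where $\varepsilon=1$ if $y\ge0$ and $\varepsilon=-1$ otherwise. The drift of $e^{-\theta Z}$ is

$$e^{-\theta Z}(e^{\varepsilon\theta}-1-\varepsilon\theta\ell')\ge e^{-\theta Z}(\theta^2/3-\theta\eta)\ge\theta^2e^{-\theta Z}/6.$$

Let $\sigma$ be the smallest of $\tau$, $T$ and the first time that $Z\ge1/\theta$. Dynkin's formula gives

$$E\big[1-e^{-\theta(Z_\sigma+1)}\big]+\frac{\theta^2}{6e^2}E\sigma\le\theta(1+|y|).$$

Both random variables on the left are nonnegative, since $Z_\sigma\ge-1$. On $\{\tau>T\}$ we have $Z_\sigma\ge1/\theta$ or $\theta^2\sigma\ge36$. Markov's inequality finishes the proof. ∎

**Proof of Theorem 1.** After rescaling, we may assume $f(x)=1$.

*Reduction to a Poisson process.* The variables $n\mu(B(x,|X_i-x|))$ are independent and uniform on $[0,n]$. Let $t_1<\dots<t_n$ be their ordered values and $N_t$ their counting process.

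Fix $L\ge2$. For $t\le LK$ define $\ell(t)=nV_r$, where $n\mu(B(x,r))=t$. Then $\ell'=1/\bar f(r)$. Since $(K/n)^{\lambda/d}=K^{-1/2}$, condition (1) gives

$$|\ell'-1|\le\eta:=C_LK^{-1/2}.$$

Extend $\ell$ beyond $LK$ with slope one, and put $Y_t=\ell(t)-N_t$. If $t_k\le LK$, then

$$|\hat f_{n,k}(x)-1|=|Y_{t_k}|/\ell(t_k). \tag{7}$$

Let $P^0$ be the law under which $N$ is a Poisson process of rate one. On $[0,LK]$, the true law of $N$ has density

$$P\{\mathrm{Poi}(n-LK)=n-j\}\big/P\{\mathrm{Poi}(n)=n\},\qquad j=N_{LK},$$

with respect to $P^0$. By Stirling's formula this density is at most 2 for large $n$, and at least $c$ when $|j-LK|\le\sqrt n$. The last condition fails with $P^0$-probability $o(1/n)$. Hence every event $\mathcal G$ determined by $N$ on $[0,LK]$ satisfies

$$cP^0(\mathcal G)-o(1/n)\le P(\mathcal G)\le2P^0(\mathcal G). \tag{8}$$

For $1\le u\le K$ put

$$\xi=uK^{-3/2},\qquad m=\xi^{-2/3}.$$

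Then $K^{1/3}\le m\le K$ and $\sqrt{m/K}=u^{-1/3}$.

*Proof of (3).* Take $L=2$ and work under $P^0$. Call a jump at a time $t\ge m$ a *hit* if $|Y_t|\le\zeta:=m^{-1/2}/2$. Let $\mathcal E$ be the event that there is no hit in $[m,2K]$. By (7), $e_n(x)>\xi$ implies $\mathcal E$.

Let $T_1<T_2<\cdots$ be the times after $m$ at which $Y$ reaches 0 from below. Between consecutive ones there is one nonnegative phase, followed by one negative phase that starts in $[-1,0)$. Integrating Lemma 1 over $T\le K$ gives

$$E^0[\min(T_{j+1}-T_j,K)\mid\mathcal F_{T_j}]\le C\sqrt K,$$

$$E^0\min(T_1-m,K)\le C(1+E^0|Y_m|)\sqrt K\le C\sqrt{mK}.$$

The first jump after $T_j$ is a hit if it occurs while $\ell(t)-\ell(T_j)\in[1-\zeta,1)$. This has conditional probability at least $c\zeta$. Let $J$ be the first index for which it happens. Then $\{J\ge j\}\in\mathcal F_{T_j}$ and $E^0J\le C\sqrt m$.

On $\mathcal E$ we have $T_{J+1}>2K$, and therefore

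$$\min(T_1-m,K)+\sum_{j\le J}\min(T_{j+1}-T_j,K)\ge K.$$

The left side has mean at most $C\sqrt{mK}$. Thus $P^0(\mathcal E)\le C\sqrt{m/K}$, and (3) follows from (8).

*Proof of (4).* Integrating (3) shows that $E\min(e_n(x),K^{-1/2})^p$ is at most a constant times

$$K^{-3p/2}\int_1^Ku^{p-4/3}\,du, \tag{9}$$

which has the order stated in (4). It remains to control errors larger than $K^{-1/2}$.

Take $u=K$, so that $P^0(\mathcal E)\le CK^{-1/3}$, and let $M=\sup_{t\le2K}|Y_t|$. By Kolmogorov's inequality there is $H=C\sqrt K$ such that, from any starting time,

$$P^0\Big\{\sup_{s\le2K}|Y_{t+s}-Y_t|<H/2\Big\}\ge1/2.$$

Let $\sigma$ be the first time that $|Y|\ge H$. Let $\mathcal E'$ be the event that $\sigma\le2K$ and there is no hit up to time $\sigma$. The strong Markov property gives $P^0(\mathcal E')\le2P^0(\mathcal E)$.

On $\mathcal E$, either $M\le H$, or $\mathcal E'$ occurs and

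$$M\le H+1+\sup_{s\le2K}|Y_{\sigma+s}-Y_\sigma|.$$

The last supremum is, given $\mathcal F_\sigma$, of order $\sqrt K$ in every $L_p$, by Doob's inequality. Consequently

$$E[M^p;\mathcal E]\le2E^0[M^p;\mathcal E]\le CK^{p/2-1/3}.$$

Let $k=\lceil K\rceil$. If $t_k\in[K/2,2K]$, then $e_n(x)\le CM/K$ by (7). The contrary event has probability at most $Ce^{-cK}$. Its contribution is negligible by the Cauchy–Schwarz inequality, because $\hat f_{n,k}(x)\le2k/\min(t_k,K)$ and $t_k/n$ has a beta law, so that each moment of $\hat f_{n,k}(x)$ stays bounded as $n\to\infty$. Hence

$$E[e_n(x)^p;\,e_n(x)>K^{-1/2}]\le CK^{-p/2-1/3}.$$

This is at most a constant times (9), which proves (4).

*The reverse inequalities.* Assume (2). If $n\mu(B(x,r))\ge LK$, then $V_r\ge LK/n$. We can therefore fix $L$ so large that, for large $n$,

$$A_rf(x)\le1-4K^{-1/2}\quad\text{whenever }n\mu(B(x,r))\ge LK. \tag{10}$$

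Put $\eta'=\eta+2K^{-1/2}$ and $m_0=\theta m$, where $\theta>0$ is a small constant. Call the $k$th jump *close* if $|\hat f_{n,k}(x)-1|\le\xi$. We exclude close jumps on three successive time intervals.

(i) Work under $P^0$. By (7), a close $k$th jump before $m_0$ requires that $k\le2m_0$ and that $t_k$ lie in a fixed interval of length at most $Ck\xi$. The density of $t_k$ is at most $Ck^{-1/2}$. So such a jump occurs with probability at most $C\xi m_0^{3/2}=C\theta^{3/2}$.

Fix $\theta$ so that this is at most $1/20$ and $\eta'm_0\le\sqrt{m_0}/2$. By the central limit theorem, with probability at least $1/10$ there is no close jump up to $m_0$ and $N_{m_0}\le m_0-\sqrt{m_0}$.

(ii) On this event, $Z_t=(1-\eta')t-N_t$ satisfies $Z_{m_0}\ge\sqrt{m_0}/2$. With $\vartheta=3\eta'$, the process $e^{\vartheta Z}$ is a submartingale. Put $H'=\eta'LK+2\sqrt{LK}$, and note that $\vartheta H'\le C$.

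By optional stopping, after time $m_0$ the process $Z$ reaches $[H',\infty)$ before $(-\infty,0]$ with conditional probability at least

$$\tfrac12\vartheta\sqrt{m_0}\,e^{-\vartheta H'}\ge c\sqrt{m/K}.$$

By Kolmogorov's inequality, it then stays positive for a further time $LK$ with probability at least $3/4$.

If $Z>0$ on $[m_0,LK]$, then $Y_t>2K^{-1/2}t\ge\xi\ell(t)$ on that interval, and $N_{LK}\le LK$. Returning to the true law by (8), we find that with probability at least $c\sqrt{m/K}$ there is no close jump up to $LK$, and $N_{LK}\le LK$.

(iii) Let $\mathcal B$ be the event that $N_t>(1+3K^{-1/2})t$ for some $t\ge LK$. Under $P$, the process $N_t/t$ is a reverse martingale with mean one and variance at most $1/(LK)$ for $t\ge LK$. Hence $P(\mathcal B)\le1/9$.

Given $N$ on $[0,LK]$, the probability of $\mathcal B$ depends only on $j=N_{LK}$. It is nondecreasing in $j$, as one sees by moving one point into $[0,LK]$. For integers $j\le LK$ we have $P(N_{LK}\ge j)\ge1/2$, so this conditional probability is at most $2/9$.

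Outside $\mathcal B$, for $t_k>LK$ and $r=a_{n,k}(x)$, (10) gives

$$\hat f_{n,k}(x)=(k/t_k)A_rf(x)<1-K^{-1/2}\le1-\xi.$$

Together, the three steps give $P\{e_n(x)>\xi\}\ge cu^{-1/3}$. Integration bounds $Ee_n(x)^p$ from below by a positive multiple of (9). ∎

## §3. Strong Convergence Rate of $\sup_xe_n(x)$

From now on $c,C,c_1,\dots$ depend only on $d$, while $c_f$ and the terms $O(\cdot)$, $o(\cdot)$ may depend on $f$. We write $|D|$ for the Lebesgue measure of a set $D$, and

$$h=h_n=(\log n/n)^{1/(d+4)}.$$

**Lemma 2.** *Almost surely, for all large $n$ and all balls and spherical shells $B$,*

$$|\mu_n(B)-\mu(B)|\le C\Big(\sqrt{\mu(B)\log n/n}+\log n/n\Big).$$

*Proof.* These sets form a Vapnik–Chervonenkis class. Apply the relative deviation inequalities [11, Theorem 5.1] with error probability $n^{-2}$, and use the Borel–Cantelli lemma. ∎

The next lemma produces points at which every centered ball holds few observations.

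**Lemma 3.** *Let $\Pi$ be a Poisson process with intensity $nf$. Let $w$ be measurable with $1/8\le w\le1$, let $0<\eta\le1$, and let $0<|D|<\infty$. Put*

$$U=\{x\in D:\ \Pi(B(x,r))\le(1+\eta)nV_rA_rw(x)\ \text{ for all }r>0\}.$$

*Then*

$$P(|U|>0)\ge c\min(1,n\eta^2|D|)\exp\Big\{-8n\int(f-w)_+^2\Big\}.$$

*Proof.* First let $\Pi$ have intensity measure $\nu=nw\,dx$, and write $Z(B)=(1+\eta)\nu(B)-\Pi(B)$. Along the balls centered at a fixed point, indexed by $t=\nu(B)$, this is the process $Y_t=(1+\eta)t-N_t$ with $N$ Poisson of rate one.

Let $\phi(y)=P(y+Y_t\ge0\text{ for all }t\ge0)$. The process $e^{-\eta Y}$ is a supermartingale, because $e^\eta-1\le\eta(1+\eta)$. This and Lemma 1 give

$$\tfrac12\min(1,\eta y)\le1-e^{-\eta y}\le\phi(y)\le C\eta(1+y),\qquad y\ge0. \tag{11}$$

In particular $\phi(0)\ge e^{-1}\phi(1)\ge c\eta$, so $E|U|\ge c\eta|D|$.

Take $x\ne y$ in $D$, and put $s=|x-y|$, $v=ns^d$ and $B_x=B(x,s/2)$. Let $\mathcal G_x$ be the event that $Z(B(x,r))\ge0$ for all $r\le s/2$. Define $B_y$ and $\mathcal G_y$ in the same way. The two events are independent, and by Lemma 1 each has probability at most

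$$\pi:=C\min(1,\eta+v^{-1/2}).$$

If $v\ge\eta^{-2}$, this already gives $P(x,y\in U)\le C\eta^2$.

Suppose that $v<\eta^{-2}$. The Markov property gives $E[\phi(Z(B_x));\mathcal G_x]=\phi(0)$. By (11),

$$E[\min(1,\eta Z(B_x));\mathcal G_x]\le C\eta,$$

and the same holds at $y$. Write

$$Z(B(x,2s))=Z(B_x)+Z(B_y)+Z'.$$

The three terms come from essentially disjoint regions, so they are independent, and $E|Z'|\le C(\eta v+\sqrt v)\le C\sqrt v$. On $\mathcal G_x\cap\mathcal G_y$, (11) gives

$$\phi(Z(B(x,2s)))\le C\{\min(1,\eta Z(B_x))+\min(1,\eta Z(B_y))+\eta(1+|Z'|)\}.$$

Conditioning on $\Pi$ inside $B(x,2s)$, we obtain

$$P(x,y\in U)\le E[\phi(Z(B(x,2s)));\mathcal G_x\cap\mathcal G_y]\le C\eta\pi+C\eta\pi^2(1+\sqrt v)\le C\eta v^{-1/2}.$$

Since $\int_D|x-y|^{-d/2}dy\le C|D|^{1/2}$, the two cases give

$$E|U|^2\le C(\eta^2|D|^2+\eta n^{-1/2}|D|^{3/2}).$$

Therefore

$$P(|U|>0)\ge(E|U|)^2/E|U|^2\ge c\min(1,\eta\sqrt{n|D|}). \tag{12}$$

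Removing points from $\Pi$ enlarges $U$. Hence (12) also holds under the law $\tilde P$ with intensity $n\min(f,w)$. If $P$ now denotes the law with intensity $nf$, then

$$E\Big(\frac{d\tilde P}{dP}\Big)^2=\exp\Big\{n\int_{\{f>w\}}\frac{(f-w)^2}{f}\Big\}\le\exp\Big\{8n\int(f-w)_+^2\Big\}.$$

The Cauchy–Schwarz inequality completes the proof. ∎

An arbitrary density need not have any point of curvature. The following potential takes the place of one.

**Lemma 4.** *There is $b\in(0,1/32]$, depending only on $d$, with the following property. For every density $f\le1$ there is a continuous function $q$, with $0\le q\le1/16$, such that*

$$A_rf(x)\ge1/2\quad\Longrightarrow\quad A_rq(x)\le q(x)-2br^2. \tag{13}$$

*If $f$ is Lipschitz, then $q$ has a Lipschitz gradient.*

*Proof.* Let $\Phi$ be the fundamental solution of $-\Delta$, and put $G_r=\Phi-A_r\Phi$. This function is positive inside $B(0,r)$, vanishes outside it, and satisfies

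$$G_r(y)=r^{2-d}G_1(y/r),\qquad\int G_r=c_1r^2,\qquad\Delta(G_r*g)=A_rg-g.$$

Put $q_0=G_R*f$, with $R$ to be chosen. Then $0\le q_0\le c_1R^2$. Since $A_Rf\le1/V_R$,

$$A_rq_0-q_0=G_r*(A_Rf-f)\le c_1r^2/V_R-G_r*f.$$

Suppose that $A_rf(x)\ge1/2$. As $f\le1$, the ball about $x$ of volume $3V_r/4$ has $\mu$-measure at least $V_r/4$. Hence $G_r*f(x)\ge c_2r^2$.

Choose $R$ so that $c_1/V_R\le c_2/2$, and take $q=q_0/(16c_1R^2)$. This gives (13). The last assertion follows from $\nabla G_R\in L_1$. ∎

**Proof of Theorem 2.** Suppose first that $\|f\|_\infty=\infty$. Then $f$ is essentially unbounded in every neighborhood of some point of $R^d\cup\{\infty\}$. Almost surely this point is not an observation, so $f_n^*$ is bounded near it and $S_n=\infty$.

We may therefore rescale so that $\|f\|_\infty=1$. We also set $f=0$ outside its Lebesgue set.

*Touching $f$ from above.* Take $b$ and $q$ from Lemma 4, and put $F=f-q$. Then $15/16\le\sup F\le1$. Translate so that $F(0)\ge\sup F-b$. For $z\in R^d$ define

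$$t(z)=\sup_x\{F(x)-b|x-z|^2\},\qquad Q_z(x)=t(z)+q(x)+b|x-z|^2,$$

$$g_z=Q_z-f\ge0,\qquad D_z(u)=\{g_z\le u\},\qquad\Lambda_z(u)=|D_z(u)|.$$

Let $|z|\le1$. Then $t(z)\ge\sup F-2b\ge7/8$. The supremum defining $t(z)$ is approached at Lebesgue points, so $\Lambda_z(u)>0$ for $u>0$. For $0\le u\le b$ and $x\in D_z(u)$ we have

$$|x-z|\le\sqrt3,\qquad f(x)\ge27/32.$$

By (13), $A_rQ_z(x)\le Q_z(x)-br^2$ whenever $A_rf(x)\ge1/2$. Considering this case and its opposite separately, we get

$$A_rf(x)\le f(x)-\min(br^2-u,\,1/4),\qquad x\in D_z(u),\ r>0. \tag{14}$$

For $0\le u<s\le b$ put

$$w=\min\{\max(f,1/8),\,Q_z-s\}.$$

Then $1/8\le w\le1$ and $(f-w)_+=(s-g_z)_+$. Moreover,

$$A_rw(x)\le f(x)-(s-u),\qquad x\in D_z(u),\ r>0.$$

Indeed, if $A_rf(x)\ge1/2$, then $A_rw(x)\le Q_z(x)-s$. Otherwise $A_rw(x)\le5/8$.

Apply Lemma 3 with $D=D_z(u)$. With probability at least

$$c\min(1,n\eta^2\Lambda_z(u))\exp\Big\{-8n\int(s-g_z)_+^2\Big\}, \tag{15}$$

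a set of points $x\in D_z(u)$ of positive measure satisfies

$$\frac{\Pi(B(x,r))}{nV_r}\le f(x)-(s-u-\eta)\quad\text{for all }r>0. \tag{16}$$

Put $\delta=1/10$. Call $z$ *thick* if $\Lambda_z(u)\ge u^{(d+\delta)/2}$ for all sufficiently small $u>0$. There are two cases.

*Case A. Some $z$ with $|z|\le1$ is not thick.* We show that a single sharp peak forces an error of larger order than $h_n^2$.

Write $\Lambda=\Lambda_z$, and fix $\gamma$ with $d/2<\gamma<(d+\delta)/2$. The function $\Lambda$ is nondecreasing, right continuous, and at most $V_2$ on $[0,b]$. For $\eta>0$, let $u(\eta)$ maximize $\Lambda(u)e^{-u/\eta}$ on $[0,b]$. Since $\Lambda(u)>0$ for $u>0$, we have $\Lambda(u(\eta))>0$, and $u(\eta)\to0$ as $\eta\to0$.

We claim that

$$\Lambda(u(\eta))<\eta^\gamma\quad\text{for arbitrarily small }\eta. \tag{17}$$

Otherwise the maximality of $u(\eta)$ gives, for all small $\eta$,

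$$u(\eta)-u(\eta/2)\le\eta\log\frac{\Lambda(u(\eta))}{\Lambda(u(\eta/2))}\le\eta\log\{V_2(2/\eta)^\gamma\}.$$

Summing over $\eta,\eta/2,\dots$ yields $u(\eta)=O(\eta\log(1/\eta))$. Together with $\Lambda(u(\eta))\ge\eta^\gamma$, this would make $z$ thick. So (17) holds.

For small $\eta$ as in (17), take

$$u=u(\eta),\qquad s=u+4\eta,\qquad n=\lceil\eta^{-2}/\Lambda(u)\rceil.$$

Maximality gives $\Lambda(y)\le\Lambda(u)e^{(y-u)/\eta}$ on $[0,b]$. Hence

$$\int(s-g_z)_+^2=2\int_0^s(s-y)\Lambda(y)\,dy\le2e^4\eta^2\Lambda(u).$$

Since $1\le n\eta^2\Lambda(u)\le2$, the bound (15) is at least a constant $c_3>0$.

Condition on the total number of points of $\Pi$. By Chebyshev's inequality, there is an integer $m$ with $|m-n|\le C\sqrt n$ for which the conditional probability of the event in (16) is at least $c_3/2$. By (17), $n>\eta^{-2-\gamma}$. In particular $n/m=1+o(\eta)$, and so

$$P(S_m\ge2\eta)\ge c_3/2.$$

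Also $\eta>n^{-1/(2+\gamma)}$, and $1/(2+\gamma)<2/(d+4)$. Thus $\eta/h_m^2\to\infty$ along the sequence in (17).

It follows that $\limsup_nS_n/h_n^2=\infty$ with probability at least $c_3/2$. By the Hewitt–Savage law, this probability is one.

*Case B. Every $z$ with $|z|\le1$ is thick.* Here we find many separated peaks, which give independent trials.

The function

$$\Psi(z)=t(z)+b|z|^2=\sup_x\{F(x)-b|x|^2+2b\,z\cdot x\}$$

is convex, and

$$g_z(x)=\Psi(z)-\{F(x)-b|x|^2+2b\,z\cdot x\}. \tag{18}$$

For $|z|\le1$ the near-maximizers have $|x|\le3$, so $\Psi$ is $6b$-Lipschitz on $B(0,1)$. Its distributional Laplacian therefore has mass at most $C$ on $B(0,1/2)$.

By Alexandrov's theorem [12, Chapter 6], $\Psi$ has a second order Taylor expansion almost everywhere, and the Hessian in this expansion is the density of the absolutely continuous part of $D^2\Psi$. Markov's inequality now gives a set of $z\in B(0,1/2)$, of positive measure, at which

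$$\Psi(z+v)+\Psi(z-v)-2\Psi(z)\le C|v|^2\quad\text{for all small }v.$$

For such $z$ and $x,x'\in D_z(u)$, (18) gives

$$\Psi(z+v)\ge\Psi(z)-u+2b\,v\cdot x,\qquad\Psi(z-v)\ge\Psi(z)-u-2b\,v\cdot x'.$$

Add these inequalities, and take $v$ of length $\sqrt u$ in the direction of $x-x'$. For small $u$ we obtain $|x-x'|\le J\sqrt u$, where $J$ depends only on $d$.

By Fubini's theorem and countable subadditivity, there are $u_0>0$ and a subset $I$ of a line parallel to the first axis, of positive outer linear measure, such that

$$\Lambda_z(u)\ge u^{(d+\delta)/2},\qquad\operatorname{diam}D_z(u)\le J\sqrt u\qquad(z\in I,\ 0<u\le u_0). \tag{19}$$

Take $u=\eta=\kappa h^2$ and $s=4u$, where $\kappa>0$ is to be chosen. For $z\in I$ and large $n$, (19) gives

$$8n\int(s-g_z)_+^2\le8ns^2V_{J\sqrt s}=C\kappa^{(d+4)/2}\log n.$$

Fix $\kappa$, depending only on $d$, so that the right side is at most $\delta(d+4)^{-1}\log n$. We also have $n\eta^2\Lambda_z(u)\ge ch^\delta\log n$. Hence (15) is at least $h^{2\delta}$ for large $n$.

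Next we separate the sets $D_z(u)$. Choose points $z_1,z_2,\dots$ of $I$, increasing along the line and at least $h^{1/2}$ apart. We can choose at least $c_fh^{-1/2}$ of them. Put $D_i=D_{z_i}(u)$, and let $\alpha_i$ and $\beta_i$ be the infimum and supremum of the first coordinate on $D_i$. By (19),

$$ch^{1+\delta}\le\beta_i-\alpha_i\le Ch.$$

The difference $g_{z_{i+1}}-g_{z_i}$ is at least $-u$ on $D_i$ and at most $u$ on $D_{i+1}$. By (18), it is affine with gradient $-2b(z_{i+1}-z_i)$. Therefore

$$\alpha_{i+1}\ge\beta_i-\frac{u}{bh^{1/2}}\ge\alpha_i+ch^{1+\delta}$$

for large $n$. Keep only every $\lceil h^{-2\delta}\rceil$-th set. This leaves at least $c_fh^{-1/2+2\delta}$ sets at mutual distances at least $ch^{1-\delta}$. These distances exceed $2R_n$, where $R_n=h\log n$.

For each retained set, consider the event that a subset of positive measure satisfies (16) for all $r\le R_n$. These events are independent, and each has probability at least $h^{2\delta}$. They all fail with probability at most

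$$\exp(-c_fh^{-1/2+4\delta})=\exp(-c_fh^{-1/10}).$$

Conditioning $\Pi$ to have exactly $n$ points multiplies this bound by at most $C\sqrt n$, so it remains summable. By the Borel–Cantelli lemma, almost surely for all large $n$, a set of points $x$ of positive measure in some $D_i$ satisfies

$$\mu_n(B(x,r))/V_r\le f(x)-2u,\qquad r\le R_n.$$

For $r>R_n$, Lemma 2 and (14) give, at the same points,

$$\mu_n(B(x,r))/V_r\le A_rf(x)+o(h^2)\le f(x)-2u.$$

We have proved that, in Case B,

$$\liminf_{n\to\infty}S_n/h_n^2\ge2\kappa\quad a.s. \tag{20}$$

Both cases give (5) with $c_d=2\kappa$. ∎

**Proof of Theorem 3.** A Lipschitz density is bounded, so we may normalize $f$ as above. By Lemma 4, each $g_z$ has a Lipschitz gradient. It attains its minimum value 0 at some point $x_z$, and so $g_z(x)=O(|x-x_z|^2)$. Hence $\Lambda_z(u)\ge c_fu^{d/2}$ for small $u$. Every $z$ with $|z|\le1$ is thick, and (20) proves the first assertion.

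For (6), take $k=1+n\mu_n(B(x,h))$, and write

$$a=a_{n,k}(x)>h,\qquad\rho=\mu_n(B(x,h))/V_h.$$

There is $L_f\ge1$ such that the mean of $f$ over any sphere of radius $r$ differs from the value at its center by at most $L_fr^2$. By Lemma 2, almost surely and uniformly in $x$, we have $k\le n$ for large $n$ and $\rho=f(x)+O(h^2)$. Thus

$$0\le\hat f_{n,k}(x)\le\rho+1/(nV_h)=f(x)+O(h^2).$$

This settles all points with $f(x)\le8L_fh^2$.

At the other points, the spherical means are at least $f(x)/2$ for $r\le2h$. The shell $\{h<|y-x|<a\}$ contains no observation, so by Lemma 2 its $\mu$-measure is $O(h^{d+4})$. The shell $\{h<|y-x|<2h\}$ has $\mu$-measure at least $ch^{d+2}$. It follows that $a<2h$ and $f(x)(V_a-V_h)=O(h^{d+4})$. Consequently

$$f(x)-\hat f_{n,k}(x)\le(f(x)-\rho)\frac{V_h}{V_a}+f(x)\frac{V_a-V_h}{V_a}=O(h^2),$$

uniformly in $x$. This proves (6). ∎
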